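\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\rem}{\operatorname{rem}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newtheorem{question}{Question}

\title{Sharp Data-Dependent Generalization Bounds for\\ Two-Layer ReLU Networks of Moderate Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arora, Du, Hu, Li and Wang bounded the test error of a two-layer ReLU network, trained by gradient descent on $n$ samples, by about $\sqrt{2B/n}$. Here $B=y^\top(H^\infty)^{-1}y$ is computed from the data, and the width is a large polynomial in $n$. Under the same assumption on the data we prove the following.
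\begin{enumerate}[(i)]
\item Width $\tO(n^2/\lambda_0^3)$ suffices at a suitable initialization scale, where $\lambda_0$ bounds the spectrum of $H^\infty$ from below. With paired initial weights, $\tO(n/\lambda_0)$ suffices. The earlier worst-case widths in these two settings were quartic and quadratic in $n$, even for convergence alone. Isotropic inputs in dimension $d\le n$ save a further factor $d$.
\item At these widths the squared test error and the classification error are $O((B+1)\log n/n)$, at every iterate after the first $O(n)$.
\item For the squared error of the network to which gradient descent converges, this rate is optimal, including the logarithm. The lower bound holds for a noiseless linear target.
\end{enumerate}
The main tool is a perturbation bound showing that the Jacobian of a ReLU network is nearly as stable as that of a smooth network.
\end{abstract}

\section{Introduction}

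A sufficiently wide ReLU network can be trained to fit any labels \cite{du}, so its test error must depend on which labels it was given. Arora et al.\ \cite[Theorem 5.1]{arora} made this dependence explicit. For a two-layer network trained by gradient descent (GD) on the squared loss, they proved that every $1$-Lipschitz test loss with values in $[0,1]$ that vanishes at the correct label has expectation at most
\begin{equation}\label{eq:old}
\sqrt{\frac{2B}{n}}+O\Bigg(\sqrt{\frac{\log\frac{n}{\lambda_0\delta}}{n}}\Bigg),\qquad B=y^\top(H^\infty)^{-1}y,
\end{equation}
with probability $1-\delta$. Here $H^\infty$ is the Gram matrix of the ReLU tangent kernel.

Their proof keeps the network extremely close to its linearization, and this is expensive. Song and Yang \cite{song} quantified a sufficient width as $\kappa^{-2}n^{14}$, up to logarithms and powers of $\lambda_0$, where $\kappa$ is the initialization scale. Even for fitting the training set, the best bound we know for general inputs is $\tO(n^4/\lambda_0^4)$ \cite{song}.

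\begin{question}\label{q:width}
How many neurons are needed before $B$ controls the test error?
\end{question}

The trained network has zero training error, and in that situation learning theory often gives the square of a bound such as \eqref{eq:old}. A faster rate, however, seems to demand an even more accurate linearization.

\begin{question}\label{q:rate}
What is the correct rate in terms of $B$ and $n$, and does it hold at moderate width?
\end{question}

\paragraph{Our results.} We keep the architecture, the algorithm and the data assumption of \cite{arora}. We treat its independent initialization, and also the variant in which neurons come in cancelling pairs.
\begin{itemize}
\item Section~\ref{sec:opt} shows that GD converges and moves a distance of about $\sqrt B$, at the widths listed in Table~\ref{tab}.
\item Section~\ref{sec:gen} contains the main theorem. Under the same width condition it recovers \eqref{eq:old} with a smaller leading constant, and it bounds the squared error by $O((B+1)\log(2n/\delta)/n)$.
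\item Section~\ref{sec:learn} deduces sample complexities for smooth targets and proves a matching lower bound for GD. This settles Question~\ref{q:rate} for the squared loss.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Guarantee & Initialization & Earlier width & This paper\\
\midrule
Bound \eqref{eq:old} & independent, $\kappa$ as in \cite{arora} & $\kappa^{-2}n^{14}\mathrm{poly}(1/\lambda_0)$ \cite{song} & $\kappa^{-2}n^2/\lambda_0^4$\\
Bound \eqref{eq:old} and fast rate & independent, $\kappa^2\approx(B+1)/n$ & & $n^2/\lambda_0^3$\\
Bound \eqref{eq:old} and fast rate & paired, large $\kappa$ & & $n/\lambda_0$\\
Convergence, general inputs & independent, $\kappa=1$ & $n^4/\lambda_0^4$ \cite{song} & $n^2/\lambda_0^4$\\
Convergence, general inputs & paired, $\kappa=\sqrt m$ & $n^2/\lambda_0^2$ \cite{munteanu} & $n/\lambda_0^2$\\
Convergence, uniform inputs & independent, $\kappa=1$ & $n^4/d^3$ \cite{oymak}, $\ n+n^4/d^4$ \cite{razborov} & $n^2/d$\\
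\bottomrule
\end{tabular}
\caption{Sufficient widths $m$, with logarithmic factors omitted. In the last row $d\le n$.}\label{tab}
\end{table}

\section{Related Work}

\paragraph{Optimization.}
Du et al.\ \cite{du} proved convergence at width of order $n^6/\lambda_0^4$, and Song and Yang \cite{song} lowered the exponent of $n$ to four. Munteanu et al.\ \cite{munteanu} reached $n^2/\lambda_0^2$ using paired weights, which Daniely \cite{daniely} had used for random inputs. Their output normalization is equivalent to $\kappa=\sqrt m$ in our notation.

For uniform inputs on the sphere, Oymak and Soltanolkotabi \cite{oymak} obtained width $n^2/d$ for smooth activations but only $n^4/d^3$ for ReLU. We close this gap up to logarithms. Razborov's bound \cite{razborov} for these inputs is smaller than ours when $d\gg n^{2/3}$ and larger when $d\ll n^{2/3}$. Polaczyk and Cyranka \cite{polaczyk} obtain width $n^{1.25}$ in a different setting, with sub-Gaussian inputs and both layers trained. Montanari and Zhong \cite{montanari} analyze the linearized network on the sphere with a nearly linear number of parameters.

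We take from \cite{oymak} the plan of working in a Frobenius ball and averaging the Jacobian along each step. Norms of submatrices of the data were used in \cite{razborov}. Gupta et al.\ \cite{gupta} showed that the path length of GD on a quadratic grows at most like the square root of the logarithm of the condition number. Our Lemma~\ref{lem:dyn} extends their bound to perturbed dynamics.

\paragraph{Generalization.}
The closest work is \cite{arora}, which introduced the use of $B$ in this setting and the comparison with a linear recursion. Cao and Gu \cite{cao} proved a bound of the same order for deep networks trained by stochastic GD. For the logistic loss, Ji and Telgarsky \cite{ji} need only polylogarithmic width, and Lei et al.\ \cite{lei} obtain a nearly optimal $1/n$ rate for GD at such width. Those guarantees assume that the population is separable with a margin, and they do not concern interpolation under the squared loss. Zhou et al.\ \cite{zhou} prove minimax regression rates at polynomial width under regularity assumptions on the target. Our upper bounds assume nothing about the target.

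Fast rates for linear predictors with small training error are known \cite{srebro}. We obtain ours from a covariance comparison that is standard for kernel methods \cite{rudi}. The new points are its transfer to a network of moderate width and the necessity of the logarithm. Our smaller constant in \eqref{eq:old} comes from symmetrizing with balanced signs, as in \cite{tolstikhin}.

\section{Preliminaries and Overview of Results}

\paragraph{Notation.}
The Euclidean and spectral norms are both written $\|\cdot\|$, and $\sigma(z)=\max\{z,0\}$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Throughout, $n,m\ge2$, $\delta\in(0,1)$ and $L=\log(nm/\delta)$. The notation $\tO$ hides powers of $L$.

\subsection{Setting}

The data are $(x_i,y_i)_{i\le n}$ with $\|x_i\|=1$ and $|y_i|\le1$, and $X\in\R^{d\times n}$ has columns $x_i$. The network is
\[
f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad W=(w_1,\dots,w_m).
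\]
We start from $W(0)=\kappa G$, where $\kappa>0$ and $G=(g_1,\dots,g_m)$, and write $f_0=f_{W(0)}$.
\begin{itemize}
\item In the \emph{independent} initialization of \cite{arora}, all $g_r\sim\mathcal N(0,I)$ and all uniform signs $a_r$ are independent. In this case we put $\rho=\kappa\sqrt{\log(2/\delta)}$.
\item In the \emph{paired} initialization, $m$ is even, the first $m/2$ neurons are drawn in this way, and $(g_{r+m/2},a_{r+m/2})=(g_r,-a_r)$. Then $f_0=0$, and we put $\rho=0$.
\end{itemize}
The signs stay fixed. The matrix $W$ follows GD with step size $\eta>0$ on $\frac12\sum_i(f_W(x_i)-y_i)^2$, with the convention $\sigma'(0)=1$.

\subsection{The Gram Matrix}

We abbreviate $H^\infty$ to $H$. If $\theta_{ij}$ is the angle between $x_i$ and $x_j$, then
\[
H_{ij}=\E_{g\sim\mathcal N(0,I)}\big[x_i^\top x_j\,\ind{g^\top x_i\ge0,\ g^\top x_j\ge0}\big]=\frac{(\pi-\theta_{ij})\cos\theta_{ij}}{2\pi}.
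\]
In particular $\|H\|\le\tr H=n/2$. With $K=X^\top X$ and $K^{\circ l}$ its entrywise power, the proof of \cite[Theorem 6.1]{arora} shows that
\begin{equation}\label{eq:had}
H\succeq \frac K4,\qquad H\succeq\frac{K^{\circ 2l}}{2\pi(2l-1)^2}\quad(l\ge1).
\end{equation}
Fix $\lambda_0\in(0,1/2]$. We consider two designs, each with a parameter $\nu$.
\begin{itemize}
\item \emph{Fixed design.} The inputs are arbitrary with $\lambda_{\min}(H)\ge\lambda_0$. We put $\nu=n$.
\item \emph{Random design.} The samples are i.i.d.\ from a distribution $\cD$, and $\lambda_{\min}(H)\ge\lambda_0$ with probability at least $1-\delta/3$. This is the $(\lambda_0,\delta/3,n)$-non-degeneracy of \cite{arora}. We put $\Sigma=\E xx^\top$ and $\nu=1+n\|\Sigma\|$.
\end{itemize}
Thus $\nu\le n+1$ always, and $\nu=1+n/d$ for isotropic inputs.

\subsection{Overview of Our Results}

Let $B=y^\top H^{-1}y$ and $D^2=B+n\rho^2$. The second term is the cost of fitting the initial output. All our upper bounds use one width condition, with an accuracy $\epsilon\in(0,1]$ and a large absolute constant $C_0$:
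\begin{equation}\label{eq:width}
m\ \ge\ C_0\,\frac{L^6}{\epsilon^6}\cdot\frac{\nu}{\lambda_0}\Big(1+\frac{D^2}{\kappa^2\lambda_0^2}\Big).
\end{equation}

\begin{thm}[Informal version of Theorems~\ref{thm:opt}, \ref{thm:main} and \ref{thm:lower}]
If \eqref{eq:width} holds with a small constant $\epsilon$, then GD fits the data, stays within $O(D)$ of its starting point, and has squared test error $O((D^2+1)\log n/n)$. The last bound is attained.
\end{thm}

\subsection{Additional Notation}

Let $\phi_W(x)=m^{-1/2}(a_r\ind{w_r^\top x\ge0}x)_{r\le m}\in\R^{md}$, and let $Z(W)$ have columns $\phi_W(x_i)$. Neither changes when $W$ is multiplied by a positive number. Write $\phi=\phi_G$, $Z_k=Z(W(k))$ and $u(k)=(f_{W(k)}(x_i))_i$. With the residual $\xi_k=u(k)-y$, GD reads
\[
\vc W(k+1)=\vc W(k)-\eta Z_k\xi_k.
\]
Integrating each neuron along a segment gives the exact identity
\begin{equation}\label{eq:ftc}
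f_{W+V}(x)-f_W(x)=\int_0^1\phi_{W+tV}(x)^\top\vc V\,dt.
\end{equation}
Finally, let $D_0=\|H^{-1/2}\xi_0\|$.

\section{Analysis of Convergence}\label{sec:opt}

\begin{thm}\label{thm:opt}
Fix $\epsilon\in(0,1]$, either design and either initialization. With probability at least $1-\delta/2$, we have $\lambda_{\min}(H)\ge\lambda_0$ and the following hold for all $\kappa$ satisfying \eqref{eq:width}, all $\eta\le1/\|H\|$ and all $k\ge1$:
\begin{enumerate}[(a)]
\item $\|W(k)-W(0)\|_F\le(1+\epsilon)D_0$;
\item $\|\xi_k\|^2\le\min\big\{(1-\eta\lambda_0/2)^k\|\xi_0\|^2,\ 8D_0^2/(\eta k)\big\}$;
\item $\|\xi_k-(I-\eta H)^k\xi_0\|\le\epsilon\|\xi_0\|$;
\item $D_0\le\sqrt B+C\sqrt n\rho$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:opt}. The step size $\eta=2/n$ is always allowed. By (b), the iterates converge to a matrix $W(\infty)$ that interpolates the data. Since $B\le n/\lambda_0$, the two rows of Table~\ref{tab} for general inputs follow from \eqref{eq:width}.

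\begin{example}[Uniform inputs]\label{ex:sphere}
Let $x$ be uniform on the sphere, with $C\log(2n/\delta)\le d\le n$. With probability $1-\delta/3$, all off-diagonal entries of $K$ lie in $[-1/2,1/2]$. Then \eqref{eq:had} with $l=\lceil\log_2n\rceil$ allows $\lambda_0=c/\log^2n$. Take $\kappa=1$. GD fits any labels with $md=\tO(n^2)$ parameters under independent initialization, and with $md=\tO(n(1+B))$ parameters under paired initialization.

For $B\le1$ the latter count is optimal up to logarithms. Indeed, the predictions are a Lipschitz function of $W$. If $md<n$, the label vectors that can be fitted therefore form a null set.
\end{example}

\subsection{Proof Sketch of Theorem~\ref{thm:opt}}

The proof combines two lemmas. Call $(X,G)$ \emph{$\tau$-stable} if $\|X\|^2\le C_1\nu L$ and
\begin{equation}\label{eq:stable}
\|Z(W)-Z(G)\|^2\le C_1L\tau\qquad\text{whenever}\qquad\|W-G\|_F^2\le m\tau^3/\nu.
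\end{equation}
Here $C_1$ is a large absolute constant. This property does not depend on the signs $a_r$.

\begin{lem}\label{lem:stable}
Let $0<\tau\le\lambda_0/(10\sqrt L)$ and $m\ge\nu L^4/\tau$. In either design, the probability that $\lambda_{\min}(H)\ge\lambda_0$ but $(X,G)$ is not $\tau$-stable is at most $\delta/100$.
\end{lem}

A neuron that moves by $s$ can change its activation only on inputs in the strip $|g_r^\top x|\le s$. The usual count of these inputs bounds the squared change of the Jacobian by about $ns$. We instead majorize the indicator of the strip by a Gaussian bump and split the bump at frequency $1/\tau$. The low frequencies are at most $s/\tau$ everywhere, and contribute $\nu s^2/\tau^2$. This is quadratic in $s$, as for a smooth activation. The high frequencies are almost orthogonal across separated inputs, so they contribute about $s$, with no factor $n$.

The second lemma says that relative accuracy of order $1/\sqrt L$ in the Jacobian is enough. No accuracy polynomial in $1/n$ is needed.

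\begin{lem}\label{lem:dyn}
Suppose $\lambda_{\min}(H)\ge\lambda_0\ge1/m$ and $\eta\le1/\|H\|$. Let $\gamma=\epsilon/(120\sqrt L)$. Assume that
\[
\|H^{-1/2}Z_0^\top Z_0H^{-1/2}-I\|\le\gamma,\qquad\|(Z(W)-Z_0)H^{-1/2}\|\le\gamma\quad\text{if }\|W-W(0)\|_F\le4D_0.
\]
Then conclusions (a)--(c) of Theorem~\ref{thm:opt} hold.
\end{lem}

The total error is at most a multiple of $\gamma$ times the length of the trajectory. That length is in turn at most $O(\sqrt L)$ times the sum of $D_0$ and the total error. For our choice of $\gamma$, the two inequalities bound both quantities.

\section{Analysis of Generalization}\label{sec:gen}

Write $R(f)=\E_{\cD}(f(x)-y)^2$. Fix also a loss $\ell$ with values in $[0,1]$ that is $1$-Lipschitz in its first argument and satisfies $\ell(y,y)=0$. Write $L_\cD(f)=\E_\cD\,\ell(f(x),y)$.

\begin{thm}[Main theorem]\label{thm:main}
Consider the random design and either initialization. With probability at least $1-\delta$, the following hold for all $\kappa$ satisfying \eqref{eq:width} with $\epsilon=0.01$, all $\eta\le1/\|H\|$ and all $k\ge C/\eta$, including $k=\infty$:
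\begin{align}
R(f_{W(k)})&\le C\,\frac{(B+n\rho^2+1)\log(2n/\delta)}{n},\label{eq:fast}\\
L_\cD(f_{W(k)})&\le1.1\sqrt{\frac Bn}+C\rho+C\sqrt{\frac{\log(2n/\delta)}{n}}.\label{eq:slow}
\end{align}
\end{thm}

The proof is in Appendix~\ref{app:gen}. The scale $\kappa=O(\lambda_0\delta/n)$ used in \cite{arora} makes the terms in $\rho$ negligible, so Theorem~\ref{thm:main} contains \eqref{eq:old}. The number of iterations falls from order $n^2\lambda_0^{-2}\log(n/\delta)$ to $O(n)$. Since the theorem holds for all $\kappa$ at once, the scale may be chosen after computing $B$.

\begin{cor}\label{cor:main}
Suppose that one of the following holds:
\begin{enumerate}[(i)]
\item the initialization is independent, $\kappa^2=\frac{c(B+1)}{n\log(2/\delta)}$ and $m\ge Cn\nu L^7/\lambda_0^3$;
\item the initialization is paired, $\kappa=1$ and $m\ge C(B+1)\nu L^6/\lambda_0^3$;
\item the initialization is paired, $\kappa\ge\sqrt B/\lambda_0$ and $m\ge C\nu L^6/\lambda_0$.
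\end{enumerate}
On the event of Theorem~\ref{thm:main}, and for the same $\eta$ and $k$, the loss $L_\cD(f_{W(k)})$ is at most \eqref{eq:old}, and
\[
R(f_{W(k)})\le C\,\frac{(B+1)\log(2n/\delta)}n.
\]
For labels in $\{\pm1\}$, the last expression also bounds $\Pr_\cD[yf_{W(k)}(x)\le0]$.
\end{cor}

\begin{proof}
Each case implies \eqref{eq:width} and $n\rho^2\le c(B+1)$. Since $1.1<\sqrt2$, a small $c$ turns \eqref{eq:slow} into \eqref{eq:old}. A misclassified point has squared error at least $1$.
\end{proof}

This is our answer to Question~\ref{q:width}.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

We split the trained network into its initial value, a linear function of $\phi(x)$ and a remainder. Theorem~\ref{thm:opt} bounds the norm and the training error of the linear part. Comparing empirical and population covariances then bounds its test error.

A uniform bound on the remainder would require more neurons, so we apply Lemma~\ref{lem:stable} to a fresh sample. With probability at least $1/2$, the \emph{sum} of the squared remainders over all $n$ fresh points is at most $D_0^2$. This forces their population mean to be $O(D_0^2/n)$.

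\section{Provable Learning and a Matching Lower Bound}\label{sec:learn}

Suppose the training labels are the values of $h(x)=\sum_j\alpha_j(\beta_j^\top x)^{p_j}$, with every $p_j\in\{1,2,4,6,\dots\}$. Then \cite[Corollary 6.2]{arora} gives
\begin{equation}\label{eq:poly}
B\le M_h:=\Big(3\sum_jp_j|\alpha_j|\|\beta_j\|^{p_j}\Big)^2.
\end{equation}
Substituting this in Corollary~\ref{cor:main} yields the following.

\begin{cor}
In the setting of Corollary~\ref{cor:main}, suppose $y=h(x)$ and let $\varepsilon\in(0,1)$. Then $R(f_{W(k)})\le\varepsilon$ provided that
$n\ge C\frac{M_h+1}{\varepsilon}\log\frac{2(M_h+1)}{\varepsilon\delta}$.
\end{cor}

Applied to the truncated squared loss, \eqref{eq:old} would need order $M_h/\varepsilon^2$ samples. For a linear target of norm $O(t)$ with $t\ge1$, our bound on the error is $O(t^2\log n/n)$. The next theorem shows that it cannot be improved.

\begin{thm}\label{thm:lower}
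Let $\delta=0.01$, $n\ge C$ and $1\le t\le\sqrt n$. There is an $(n^{-12}/4,\delta/3,n)$-non-degenerate distribution with labels $y=\beta^\top x$, where $\|\beta\|\le Ct$, that has the following property. Take either initialization, $\kappa\le t/\sqrt n$ and $\eta\le2/n$. Let $m$ satisfy \eqref{eq:width} with $\epsilon=0.01$ and with $9\|\beta\|^2$ in place of $B$. Then, with probability at least $1/4$,
\[
R(f_{W(\infty)})\ge c\,\frac{t^2\log n}{n}.
\]
\end{thm}

The distribution has about $n/\log n$ clusters, so with constant probability the sample misses exactly one. The clusters are arranged so that the others can then be fitted with a much smaller norm than that of $\beta$. By Theorem~\ref{thm:opt}(a), GD finds such a fit, and every such fit is wrong by $\Omega(t)$ on the missing cluster. Appendix~\ref{app:lower} gives the proof.

\section{Conclusion}

The measure $y^\top(H^\infty)^{-1}y$ controls the test error of GD at quadratic width, and at linear width for paired weights. The resulting rate for the squared loss is sharp. Two questions remain open. We do not know whether nearly linear width suffices for general inputs under independent initialization, as asked in \cite{song}. We also do not know the best dependence of the width on $\lambda_0$.

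\appendix
\section*{\Large Appendix}

\section{Background on Concentration}

If $\zeta_1,\dots,\zeta_N$ are i.i.d.\ in $[0,b]$, then $\E e^{\zeta_1/b}\le e^{2\E\zeta_1/b}$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:chernoff}
\frac1N\sum_i\zeta_i\le2\E\zeta_1+\frac{b\log(1/\delta)}N.
\end{equation}
We need two matrix analogues. The first does not involve the dimension.

\begin{lem}\label{lem:matrix}
Let $A_1,\dots,A_N$ be i.i.d.\ positive semidefinite matrices with mean $M$, such that $\|A_i\|\le b$ and $\tr A_i\le qb$ for some $q\ge1$. For $\gamma\in(0,1]$, with probability at least $1-\delta$,
\[
\pm\Big(\frac1N\sum_iA_i-M\Big)\preceq\gamma M+\frac{Cb\log(2Nq/\delta)}{\gamma N}I.
\]
\end{lem}

\begin{proof}
We use \cite[Theorem 7.7.1]{tropp}. It concerns independent centered symmetric matrices with $\|Y_i\|\le\beta$ and $\sum\E Y_i^2\preceq V$. For $t\ge\|V\|^{1/2}+\beta/3$, it gives
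\[
\Pr\Big[\lambda_{\max}\Big(\sum Y_i\Big)\ge t\Big]\le\frac{4\tr V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+\beta t/3}\Big).
\]
Put $\mu=Cb\log(2Nq/\delta)/(\gamma^2N)$, $P=(M+\mu I)^{-1/2}$ and $Y_i=\pm P(A_i-M)P/N$. We may take $\beta=b/(\mu N)$ and $V=\beta(PMP+vv^\top)$, with $v$ any unit vector. Then $\beta\le\|V\|\le2\beta$ and $\tr V\le\beta(qN+1)$. For large $C$, the choice $t=\gamma$ is admissible and each sign fails with probability at most $\delta/2$. Conjugating by $P^{-1}$ gives the claim.
\end{proof}

The second is a one-sided restricted isometry bound of the kind proved in \cite{rv}. We derive it by Maurey's sampling argument, as used in \cite{schapire}.

\begin{lem}\label{lem:rip}
Let $h,h_1,\dots,h_N$ be i.i.d.\ in $[-1,1]^n$, and let $l=\log(2nN/\delta)$. With probability at least $1-\delta$, every $v\in\R^n$ satisfies
\[
\frac1N\sum_r(v^\top h_r)^2\le C\,\E(v^\top h)^2+\frac{C\|v\|_1^2\,l^3}N.
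\]
\end{lem}

\begin{proof}
Assume $\|v\|_1=1$. Write $P$ and $\widehat P$ for the true and empirical laws of $h$. Let $t$ range over $2^{-j}$ for $1\le j\le\lceil\log_2(2N)\rceil$.

The vector $v$ is the mean of a random signed coordinate vector. Let $\tilde v$ be the average of $k=\lceil Cl/t^2\rceil$ independent copies. For each fixed $h$, Hoeffding's inequality gives $|(\tilde v-v)^\top h|\le t/3$ with probability at least $1-1/N$.

Over all $v$, there are at most $(2n)^k$ possible values of $\tilde v$. By \eqref{eq:chernoff} and a union bound, with probability $1-\delta$ all $t$ and all these values satisfy
\[
\widehat P(|\tilde v^\top h|>2t/3)\le2P(|\tilde v^\top h|>2t/3)+Cl^2/(t^2N).
\]
Averaging over $\tilde v$ gives $\widehat P(|v^\top h|>t)\le2P(|v^\top h|>t/3)+Cl^2/(t^2N)$. Multiply by $4t^2$ and sum over $t$. The result follows because every $|z|\le1$ satisfies $z^2\le N^{-1}+\sum_t4t^2\ind{|z|>t}$ and $\sum_tt^2\ind{|z|>t/3}\le12z^2$.
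\end{proof}

Under paired initialization, an average of a function of $g_r$ over $m$ neurons equals its average over $m/2$ independent neurons. These bounds therefore apply to both initializations. Replacing $\delta$ by $\delta/(nm)^{C}$ changes $L$ only by a constant factor, and we do this freely in union bounds.

\section{Proofs for Section~\ref{sec:opt}}\label{app:opt}

\subsection{Separation of the Inputs}

Testing $H$ on the difference of two coordinate vectors gives, for $i\ne j$,
\begin{equation}\label{eq:sep}
\lambda_{\min}(H)\le\frac12-H_{ij}=\frac{\theta_{ij}+(1-\cos\theta_{ij})(\pi-\theta_{ij})}{2\pi}\le\theta_{ij}.
\end{equation}
Call unit vectors $x,x'$ \emph{close} if $x'$ makes an angle less than $\lambda_0/2$ with $x$ or with $-x$. If $\lambda_{\min}(H)\ge\lambda_0$, then by \eqref{eq:sep} each input is close to at most one other input. The next lemma is the population version of this fact.

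\begin{lem}\label{lem:collision}
In the random design, let $x,x'$ be independent inputs. There is a set $\Omega$ such that $\Pr[x\notin\Omega]\le C/n$ and $\Pr[x,x'\in\Omega\text{ and }x,x'\text{ are close}]\le C/n^2$.
\end{lem}

\begin{proof}
Let $\mu$ be the law of $x$, let $N(x)$ be the set of points close to $x$, and let $F_1$ be the sphere. While $F_j$ is nonempty, choose $c_j\in F_j$ with
\[
\mu(N(c_j)\cap F_j)\ge\tfrac12\sup_{x\in F_j}\mu(N(x)\cap F_j).
\]
Put $U_j=N(c_j)\cap F_j$, $p_j=\mu(U_j)$ and $F_{j+1}=F_j\setminus U_j$. No two centers are close, so the process stops and the sets $U_j$ partition the sphere.

Each $U_j$ lies in two caps. It therefore has a subset $U_j'$ of mass $p_j'\ge p_j/2$ in which all angles are less than $\lambda_0$. By \eqref{eq:sep}, with probability at least $2/3$ no $U_j'$ contains two of $n$ samples. Now draw a Poisson number of samples with mean $n/2$. This number is at most $n$ with probability at least $1/2$, so the same event has probability at least $1/3$. The counts in the sets $U_j'$ are now independent Poisson variables with means $z_j=np_j'/2$. Hence $\sum_j(z_j-\log(1+z_j))\le\log3$. Since $z-\log(1+z)\ge\frac14\min\{z,z^2\}$,
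\[
\sum_j\min\{np_j,n^2p_j^2\}\le C.
\]
Let $\Omega$ be the union of the $U_j$ with $p_j\le1/n$. The first claim follows. If $x\in U_j$ is close to $x'\in U_{j'}$ with $j'\ge j$, then $x'$ lies in $N(x)\cap F_j$, which has mass at most $2p_j$. The second probability is thus at most $4\sum_{p_j\le1/n}p_j^2\le C/n^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}

\paragraph{Step 1: splitting a strip by frequency.}
Let $\cS=\{\tau2^{-j}:0\le j\le\lceil\log_2m\rceil\}$. Then $|\cS|\le CL$ and $\sum_{s\in\cS}s\le2\tau$. Since $\tau\ge1/m$, every $s\in\cS$ is at least $1/(2m^2)$. For $s\in\cS$ define the real function
\[
h_s(z)=\E_{\omega\sim\mathcal N(0,s^{-2})}\big[e^{\mathrm i\omega z}\,\ind{|\omega|>1/\tau}\big],\qquad|h_s|\le1.
\]
Without the indicator the expectation is $e^{-z^2/(2s^2)}$, and $\Pr[|\omega|\le1/\tau]\le s/\tau$. Therefore
\begin{equation}\label{eq:major}
\ind{|z|\le s}\le2e^{-z^2/(2s^2)}\le2\big(s/\tau+h_s(z)\big).
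\end{equation}
By Plancherel's theorem, $\int h_s^2\le\int e^{-z^2/s^2}dz=s\sqrt\pi$. Thus $\E_gh_s(g^\top x)^2\le s$ for every unit vector $x$.

Suppose $x,x'$ are not close, and let $\theta$ be their angle. Then $\|\omega x+\omega'x'\|\ge|\omega|\sin\theta\ge|\omega|\lambda_0/3$ for all real $\omega,\omega'$. Since $\E_ge^{\mathrm ig^\top v}=e^{-\|v\|^2/2}$, we get
\[
|\E_gh_s(g^\top x)h_s(g^\top x')|\le e^{-\lambda_0^2/(18\tau^2)}\le e^{-5L}\le s/n^2.
\]
Together with Cauchy--Schwarz, this shows
\begin{equation}\label{eq:orth}
|\E_gh_s(g^\top x)h_s(g^\top x')|\le s\,\ind{x,x'\text{ are close}}+s/n^2.
\end{equation}

\paragraph{Step 2: the random events.}
None of the events in this step depends on $W$. We choose the constants so that their failure probabilities sum to at most $\delta/100$.

Fix $X$ with $\lambda_{\min}(H)\ge\lambda_0$. By \eqref{eq:orth}, the second moment matrix of $(h_s(g^\top x_i))_{i\le n}$ has absolute row sums at most $3s$. Lemma~\ref{lem:rip} therefore gives, for all $v$ with $\|v\|\le1$ and $\|v\|_1\le\sqrt\nu$,
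\begin{equation}\label{eq:e1}
\sum_{s\in\cS}\frac1m\sum_r\Big(\sum_iv_ih_s(g_r^\top x_i)\Big)^2\le\sum_{s\in\cS}C\Big(s+\frac{\nu L^3}m\Big)\le C\tau.
\end{equation}
By \eqref{eq:chernoff} we also have
\begin{equation}\label{eq:e2}
\max_i\frac1m\sum_r\ind{|g_r^\top x_i|\le\tau}\le C\tau.
\end{equation}

In the fixed design $\|X\|^2\le n=\nu$, and nothing else is needed. In the random design we use three more events, whose probabilities are computed without conditioning on $H$. First, Lemma~\ref{lem:matrix} gives $\|X\|^2\le2n\|\Sigma\|+CL\le C\nu L$. Second, define
\[
M_s(g)=n\,\E_x\big[\ind{x\in\Omega}\,h_s(g^\top x)\,xx^\top\big].
\]
Then $\|M_s(g)\|\le\nu$. Expanding the square and using \eqref{eq:orth} and Lemma~\ref{lem:collision},
\[
\E_g\|M_s(g)\|_F^2=n^2\,\E_{x,x'}\big[\ind{x,x'\in\Omega}(x^\top x')^2\,\E_gh_s(g^\top x)h_s(g^\top x')\big]\le Cs.
\]
Hence \eqref{eq:chernoff} gives
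\begin{equation}\label{eq:e3}
\sum_{s\in\cS}\frac1m\sum_r\|M_s(g_r)\|^2\le\sum_{s\in\cS}C\Big(s+\frac{\nu^2L}m\Big)\le C\nu\tau.
\end{equation}
Third, \eqref{eq:major} and Lemma~\ref{lem:collision} imply
\[
n\,\E_x[\ind{|g^\top x|\le s}xx^\top]\preceq CI+2(s/\tau)n\Sigma+2M_s(g).
\]
Apply Lemma~\ref{lem:matrix} to the inputs, conditionally on $G$. For all $r\le m$ and $s\in\cS$ we obtain
\begin{equation}\label{eq:e4}
\Big\|\sum_i\ind{|g_r^\top x_i|\le s}x_ix_i^\top\Big\|\le C\big(L+\nu s/\tau+\|M_s(g_r)\|\big).
\end{equation}

\paragraph{Step 3: vectors of small $\ell_1$ norm.}
Assume that these events hold. Let $\|W-G\|_F^2\le m\tau^3/\nu$, and let $v$ be a unit vector. Put $d_{ri}=\ind{w_r^\top x_i\ge0}-\ind{g_r^\top x_i\ge0}$. Then
\begin{equation}\label{eq:target}
\|(Z(W)-Z(G))v\|^2=\frac1m\sum_r\Big\|\sum_id_{ri}v_ix_i\Big\|^2.
\end{equation}
Let $T=\{r:\|w_r-g_r\|\le\tau\}$. At most $m\tau/\nu$ neurons lie outside $T$. They contribute at most $\|X\|^2\tau/\nu\le CL\tau$ to \eqref{eq:target}.

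For $r\in T$, let $s_r$ be the smallest element of $\cS$ that is at least $\|w_r-g_r\|$. Put $I_{ri}=\ind{|g_r^\top x_i|\le s_r}$, so that $|d_{ri}|\le I_{ri}$. Since $s_r\le\max\{2\|w_r-g_r\|,\tau/m\}$,
\begin{equation}\label{eq:budget}
\frac1m\sum_{r\in T}\frac{s_r^2}{\tau^2}\le\frac{4\tau}\nu+\frac1{m^2}\le\frac{5\tau}\nu.
\end{equation}
Let $z$ have nonnegative entries, with $\|z\|\le1$ and $\|z\|_1\le\sqrt\nu$. By \eqref{eq:major},
\[
\Big(\sum_iz_iI_{ri}\Big)^2\le\frac{8\nu s_r^2}{\tau^2}+8\sum_{s\in\cS}\Big(\sum_iz_ih_s(g_r^\top x_i)\Big)^2.
\]
Now \eqref{eq:e1} and \eqref{eq:budget} give
\begin{equation}\label{eq:l1}
\frac1m\sum_{r\in T}\Big(\sum_iz_iI_{ri}\Big)^2\le C\tau.
\end{equation}
In the fixed design we may take $z_i=|v_i|$. By the triangle inequality this bounds the rest of \eqref{eq:target}, and the proof is complete in that case.

\paragraph{Step 4: the random design.}
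Write $v=v'+v''$, where $v'$ keeps the entries of absolute value above $\nu^{-1/2}$. It suffices to bound the sum over $T$ in \eqref{eq:target} for each part. Since $\|v'\|_1\le\sqrt\nu$, the part $v'$ is covered by \eqref{eq:l1}.

For $v''$, put $\alpha_r=\sum_i(v_i'')^2I_{ri}$ and $\beta_r=\nu s_r/\tau+\|M_{s_r}(g_r)\|$. By \eqref{eq:e4},
\[
\Big\|\sum_id_{ri}v_i''x_i\Big\|^2\le\alpha_r\Big\|\sum_iI_{ri}x_ix_i^\top\Big\|\le C\alpha_r(L+\beta_r).
\]
We have the three bounds
\[
\frac1m\sum_{r\in T}\alpha_r\le C\tau,\qquad\frac1m\sum_{r\in T}\alpha_r^2\le\frac{C\tau}\nu,\qquad\frac1m\sum_{r\in T}\beta_r^2\le C\nu\tau.
\]
The first follows from \eqref{eq:e2}. The second is \eqref{eq:l1} for $z_i=\sqrt\nu(v_i'')^2$, which is admissible because $z_i\le|v_i''|$ and $\|z\|_1\le\sqrt\nu$. The third follows from \eqref{eq:e3} and \eqref{eq:budget}. By Cauchy--Schwarz, $v''$ contributes at most $CL\tau$. This proves \eqref{eq:stable}.\qed

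\subsection{Proof of Lemma~\ref{lem:dyn}}

We may assume $D_0>0$. Let $A=I-\eta H$, so that $0\preceq A\preceq I$. Let $\Lambda=3\sqrt L$, so that $\gamma\Lambda=\epsilon/40$.

The spectrum of $H$ meets at most $\log_2(n/\lambda_0)$ of the intervals $[\mu_j,2\mu_j)$, where $\mu_j=2^j\lambda_0$. Let $P_j$ be the spectral projections for these intervals. For every vector $v$,
\begin{equation}\label{eq:path}
\sum_{k\ge0}\eta\|HA^kv\|\le\sum_j\sum_{k\ge0}2\eta\mu_j(1-\eta\mu_j)^k\|P_jv\|=2\sum_j\|P_jv\|\le\Lambda\|v\|.
\end{equation}

Put $z_k=H^{-1/2}\xi_k$ and $p_k=Hz_k$. Suppose that $W(0),\dots,W(N)$ all lie within $4D_0$ of $W(0)$. For $k<N$, identity \eqref{eq:ftc} gives $\xi_{k+1}=\xi_k-\eta\bar Z_k^\top Z_k\xi_k$. Here $\bar Z_k$ is the average of $Z$ on the segment from $W(k)$ to $W(k+1)$. By the hypotheses,
\[
\bar Z_k^\top Z_k=H^{1/2}(I+E_k)H^{1/2},\qquad\|E_k\|\le\gamma+2\gamma(1+\gamma)+\gamma^2\le4\gamma.
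\]
With $\zeta_k=\eta E_kp_k$, we obtain $z_{k+1}=z_k-\eta p_k-\zeta_k=Az_k-\zeta_k$. Hence
\begin{equation}\label{eq:duhamel}
z_k=A^kz_0-\sum_{t<k}A^{k-1-t}\zeta_t\qquad(k\le N).
\end{equation}
Let $S=\eta\sum_{k\le N}\|p_k\|$. Apply \eqref{eq:path} to $z_0$ and to each $\zeta_t$ in \eqref{eq:duhamel}. This gives $S\le\Lambda D_0+4\gamma\Lambda S$, and so
\[
S\le2\Lambda D_0,\qquad\sum_{t<N}\|\zeta_t\|\le4\gamma S\le\epsilon D_0/5,\qquad\|z_k\|\le1.2D_0\quad(k\le N).
\]
Summing the recursion and using \eqref{eq:duhamel},
\[
\eta\sum_{t<N}p_t=(I-A^N)z_0-\sum_{t<N}(I-A^{N-1-t})\zeta_t.
\]
This vector has norm at most $(1+\epsilon/5)D_0$. We have $\vc(W(N)-W(0))=-\eta\sum_{t<N}Z_tH^{-1/2}p_t$. Replacing each $Z_t$ by $Z_0$ costs at most $\gamma S\le\epsilon D_0/20$. Thus
\[
\|W(N)-W(0)\|_F\le(1+\gamma)(1+\epsilon/5)D_0+\epsilon D_0/20\le(1+\epsilon)D_0.
\]
The next step has length at most $(1+2\gamma)\eta\|Hz_N\|\le2D_0$. Hence $W(N+1)$ also lies within $4D_0$ of $W(0)$. Induction proves (a), and shows that the formulas above hold for all $k$.

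For (b), expand $\xi_{k+1}=\xi_k-\eta H^{1/2}(I+E_k)p_k$ and use $\eta\|H\|\le1$:
\begin{equation}\label{eq:descent}
\|\xi_{k+1}\|^2\le\|\xi_k\|^2-\eta\big(2(1-4\gamma)-(1+4\gamma)^2\big)\|p_k\|^2\le\|\xi_k\|^2-\frac\eta2\|p_k\|^2.
\end{equation}
The geometric bound follows from $\|p_k\|^2\ge\lambda_0\|\xi_k\|^2$. We also have $\|\xi_k\|^2=z_k^\top p_k\le2D_0\|p_k\|$. So each step increases $\|\xi_k\|^{-2}$ by at least $\eta/(8D_0^2)$, unless the residual is already zero. This gives the other bound.

For (c), let $v$ be a unit vector. Diagonalizing $H$ shows that $\eta\sum_t\|H^{1/2}A^tv\|^2\le1$. By \eqref{eq:descent}, $\eta\sum_t\|p_t\|^2\le2\|\xi_0\|^2$. Multiply \eqref{eq:duhamel} by $v^\top H^{1/2}$ and apply Cauchy--Schwarz. This gives $|v^\top(\xi_k-A^k\xi_0)|\le4\sqrt2\gamma\|\xi_0\|\le\epsilon\|\xi_0\|$.\qed

\subsection{The Initial Output}

\begin{lem}\label{lem:init}
Fix inputs with $\lambda_{\min}(H)\ge\lambda_0$, and let $m\ge L/\lambda_0$. With probability at least $1-\delta/100$, for all $\kappa$,
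\[
\|H^{-1/2}u(0)\|\le C\sqrt n\rho,\qquad\|u(0)\|\le C\sqrt n\rho,
\]
and, in the random design, $\|f_0\|_{L^2(\cD)}\le C\rho$.
\end{lem}

\begin{proof}
Only the independent initialization needs proof, and by homogeneity we may take $\kappa=1$. Let $\psi$ be a $\beta$-Lipschitz map from $\R^d$ to a Hilbert space. Suppose that $\E\|\psi(g)\|^2\le V$ and $\beta^2L\le mV$. The function $Q=(\sum_r\|\psi(g_r)\|^2)^{1/2}$ is $\beta$-Lipschitz in $G$, so Gaussian concentration gives $Q\le C\sqrt{mV}$. Given $G$, McDiarmid's inequality for the signs gives $\|\sum_ra_r\psi(g_r)\|\le CQ\sqrt{\log(2/\delta)}$. We allow each statement failure probability $\delta/600$.

For the second claim take $\psi(g)=\sigma(X^\top g)$ and $V=\beta^2=n$. For the third take $\psi(g)=\sigma(g^\top\cdot)\in L^2(\cD)$ and $V=\beta^2=1$.

For the first take $\psi(g)=H^{-1/2}\sigma(X^\top g)$ and $\beta^2=n/\lambda_0$. We check that $V=2n$ is allowed. For $v\in\R^n$, the Gaussian Poincar\'e inequality gives $\operatorname{Var}(v^\top\sigma(X^\top g))\le v^\top Hv$. The matrix $\sum_iv_ix_ix_i^\top$ has rank at most $n$ and trace $\sum_iv_i$. Hence, by \eqref{eq:had},
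\[
\big(\E\,v^\top\sigma(X^\top g)\big)^2=\frac{(\sum_iv_i)^2}{2\pi}\le\frac n{2\pi}\Big\|\sum_iv_ix_ix_i^\top\Big\|_F^2\le n\,v^\top Hv.
\]
Thus $\psi(g)$ has covariance at most $I$, and its mean has squared norm at most $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

We may assume $m\ge C_0L^6\nu/(\epsilon^6\lambda_0)$, since otherwise no $\kappa$ satisfies \eqref{eq:width}. Let $\gamma$ be as in Lemma~\ref{lem:dyn}. Put $\tau=c\epsilon^2\lambda_0/L^2$, with $c\le1/10$ so small that $C_1L\tau\le\gamma^2\lambda_0$. For large $C_0$, Lemmas~\ref{lem:stable} and \ref{lem:init} apply. Outside an event of probability $\delta/3+\delta/50$, we have $\lambda_{\min}(H)\ge\lambda_0$, the pair $(X,G)$ is $\tau$-stable, and the conclusions of Lemma~\ref{lem:init} hold. This proves (d), and in particular $D_0\le CD$.

By \eqref{eq:width}, $\kappa^2m\tau^3/\nu\ge C_0c^3D^2\ge16D_0^2$. Rescaling \eqref{eq:stable} therefore gives
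\begin{equation}\label{eq:ball}
\|Z(W)-Z_0\|\le\gamma\sqrt{\lambda_0}\qquad\text{whenever }\|W-W(0)\|_F\le4D_0.
\end{equation}
This implies the second hypothesis of Lemma~\ref{lem:dyn}.

For the first, fix $X$ with $\lambda_{\min}(H)\ge\lambda_0$ and $\|X\|^2\le C_1\nu L$. The matrix $Z_0^\top Z_0$ is an average over neurons of positive semidefinite matrices with mean $H$, norm at most $\|X\|^2$ and trace at most $n$. By Lemma~\ref{lem:matrix}, with probability at least $1-\delta/100$,
\[
\pm(Z_0^\top Z_0-H)\preceq\frac\gamma2H+\frac{C\nu L^2}{\gamma m}I\preceq\gamma H.
\]
None of these events depends on $\kappa$ or $\eta$. Lemma~\ref{lem:dyn} completes the proof.\qed

\section{Proofs for Section~\ref{sec:gen}}\label{app:gen}

We prove Theorem~\ref{thm:main}. Work on the events in the proof of Theorem~\ref{thm:opt}, with $\epsilon=0.01$. The additional events below have total failure probability at most $\delta/10$, and do not depend on $\kappa$, $\eta$ or $k$. Put $\Delta=\vc(W(k)-W(0))$, and define the remainder by
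\[
f_{W(k)}(x)=f_0(x)+\phi(x)^\top\Delta+\rem(x).
\]
Theorem~\ref{thm:opt} gives $\|\Delta\|\le1.01D_0$. For $k\ge C/\eta$ it also gives $\|\xi_k\|\le0.01D_0$.

\paragraph{The remainder.}
By \eqref{eq:ftc}, $|\rem(x)|\le\|\Delta\|$ for every unit vector $x$. Let $X'$ be any $n$ inputs for which $(X',G)$ is $\tau$-stable. Then \eqref{eq:ball} also holds for the Jacobian on $X'$, with the same radius $4D_0$. Hence \eqref{eq:ftc} gives
\begin{equation}\label{eq:remsample}
\sum_i\rem(x_i')^2\le10^{-4}\lambda_0\|\Delta\|^2.
\end{equation}
This applies in particular to the training inputs.

Now let $X'$ be a fresh sample. By Lemma~\ref{lem:stable} and Markov's inequality, with probability at least $1-0.06\delta$ over $G$,
\[
\Pr\nolimits_{X'}[(X',G)\text{ is $\tau$-stable}]\ge\tfrac23-\tfrac16=\tfrac12.
\]
Fix such a $G$, the signs and the training set, so that $\rem$ is a fixed function. Let $T>0$ satisfy $T\ge10^{-4}\|\Delta\|^2$. By \eqref{eq:remsample} and independence, $(\E_xe^{-\rem(x)^2/T})^n\ge1/(2e)$. Therefore $\E_x[1-e^{-\rem(x)^2/T}]\le\log(2e)/n$. Since $1-e^{-z}\ge(1-1/e)\min\{z,1\}$ for $z\ge0$, we obtain
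\[
\E_x\min\{\rem(x)^2,T\}\le3T/n.
\]
The choices $T=\|\Delta\|^2$ and $T=1+10^{-4}\|\Delta\|^2$ give
\begin{equation}\label{eq:rempop}
\E_x\rem(x)^2\le\frac{3\|\Delta\|^2}n,\qquad\E_x\min\{|\rem(x)|,1\}\le\frac{2+0.02D_0}{\sqrt n}.
\end{equation}
(If $\Delta=0$, the remainder vanishes.) On the training set, \eqref{eq:remsample} and Lemma~\ref{lem:init} yield
\begin{equation}\label{eq:train}
\|Z_0^\top\Delta-y\|\le\|\xi_k\|+\|u(0)\|+0.01\|\Delta\|\le0.03D_0+C\sqrt n\rho.
\end{equation}

\paragraph{The squared loss.}
Given the initialization, the vectors $z_i=(\phi(x_i),y_i)$ are i.i.d.\ with $\|z_i\|^2\le2$. By Lemma~\ref{lem:matrix} with $\gamma=1/2$, with probability at least $1-\delta/100$,
\[
\E zz^\top\preceq\frac2n\sum_iz_iz_i^\top+\frac{C\log(2n/\delta)}nI.
\]
Evaluating both sides at $(\Delta,-1)$ gives
\[
\E_\cD(\phi(x)^\top\Delta-y)^2\le\frac2n\|Z_0^\top\Delta-y\|^2+\frac{C(\|\Delta\|^2+1)\log(2n/\delta)}n.
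\]
Combine this with \eqref{eq:rempop}, \eqref{eq:train}, $\|f_0\|_{L^2(\cD)}\le C\rho$ and $D_0\le CD$. This proves \eqref{eq:fast}.

\paragraph{The Lipschitz loss.}
By Hoeffding's inequality over the neurons, $\E_x\|\phi(x)\|^2\le0.51$ with probability at least $1-\delta/100$. Condition on such an initialization. For $b>0$, let
\[
\Gamma_b=\sup_{\|v\|\le b}\Big(\E_\cD\,\ell(\phi(x)^\top v,y)-\frac1n\sum_{i\le n}\ell(\phi(x_i)^\top v,y_i)\Big).
\]
Add $n$ independent samples. By Jensen's inequality and exchangeability,
\[
\E\Gamma_b\le\frac1n\E\sup_{\|v\|\le b}\sum_{i\le2n}\varsigma_i\,\ell(\phi(x_i)^\top v,y_i),
\]
where $\varsigma$ is uniform among sign vectors with sum zero. We can obtain $\varsigma$ from independent signs $\varepsilon_i$ by reversing $\frac12|\sum_i\varepsilon_i|$ uniformly chosen majority signs. Replacing $\varsigma$ by $\varepsilon$ thus costs at most $\frac1n\E|\sum_i\varepsilon_i|\le\sqrt{2/n}$. The contraction inequality then gives
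\[
\E\Gamma_b\le\frac bn\E\Big\|\sum_{i\le2n}\varepsilon_i\phi(x_i)\Big\|+\sqrt{\frac2n}\le\frac{1.01b+\sqrt2}{\sqrt n}.
\]
Apply McDiarmid's inequality and a union bound over the integers $1\le b\le\lceil\sqrt n\rceil$. For larger $b$, use $\Gamma_b\le1$. With probability at least $1-\delta/100$, every real $b>0$ then satisfies
\[
\Gamma_b\le1.01\,b/\sqrt n+C\sqrt{\log(2n/\delta)/n}.
\]
Finally,
\[
\ell(f_{W(k)}(x),y)\le\ell(\phi(x)^\top\Delta,y)+|f_0(x)|+\min\{|\rem(x)|,1\},
\]
and the empirical mean of the first term on the right is at most $\|Z_0^\top\Delta-y\|/\sqrt n$. By \eqref{eq:rempop} and \eqref{eq:train},
\[
L_\cD(f_{W(k)})\le(1.01^2+0.03+0.02)\frac{D_0}{\sqrt n}+C\rho+C\sqrt{\frac{\log(2n/\delta)}n}.
\]
Theorem~\ref{thm:opt}(d) now gives \eqref{eq:slow}.\qed

\section{Proofs for Section~\ref{sec:learn}}\label{app:lower}

We prove Theorem~\ref{thm:lower}.

\paragraph{The distribution.}
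Let $N=2q$ be the largest even integer with $N\log N\le n$. Then $N\sim n/\log n$ and $n=N\log N+o(N)$. Let $s_1,\dots,s_q$ be the unit vertices of a regular simplex in a space $V$ of dimension $q-1$. Thus $\sum_js_j=0$ and $s_i^\top s_j=-1/(q-1)$ for $i\ne j$. Let $e_0,e_1,\dots,e_{300n^2}$ be orthonormal vectors orthogonal to $V$. For an absolute constant $c_0\in(0,1)$ chosen below, put
\[
\alpha=c_0/q,\qquad\theta=n^{-6},\qquad z_j=\sqrt{1-\alpha^2}\,s_j+\alpha e_0.
\]
To draw a sample, choose a center $\bar x$ uniformly from the $N$ points $\pm z_j$. Independently choose $l$ uniformly from $\{1,\dots,300n^2\}$. Set
\[
x=\sqrt{1-\theta^2}\,\bar x+\theta e_l,\qquad y=\pm t/q\quad\text{when }\bar x=\pm z_j.
\]
For large $n$ we have $|y|\le1$. Also $y=\beta^\top x$ with $\beta=te_0/(c_0\sqrt{1-\theta^2})$.

With probability at least $1-\delta/3$, the $n$ indices $l$ are distinct. In that case $K\succeq\theta^2I$, and \eqref{eq:had} gives $H\succeq\theta^2I/4$. This proves non-degeneracy. By \eqref{eq:poly}, $B\le9\|\beta\|^2$, so \eqref{eq:width} holds. We work on the event of Theorem~\ref{thm:main}, with $k=\infty$.

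\paragraph{One missing center makes $B$ small.}
When $N\log N+o(N)$ draws are made uniformly from $N$ objects, the number of objects missed converges in law to a Poisson variable of mean $1$ \cite{erdos}. So exactly one center is missed with probability $1/e+o(1)$. Assume that this happens. After relabeling, the missed center is $\varsigma z_1$ for some sign $\varsigma$.

Let $p(x)$ be the projection of $x$ onto $V$, divided by $\sqrt{(1-\theta^2)(1-\alpha^2)}$. Then $p(x)=\pm s_j$ when $\bar x=\pm z_j$. Consider
\[
h(x)=-\frac{(q-1)t}q\,s_1^\top p(x)-\varsigma t\,\frac{(q-1)^2(s_1^\top p(x))^2-\|p(x)\|^2}{(q-1)^2-1}.
\]
This equals $\pm t/q$ when $\bar x=\pm z_j$ with $j\ne1$. It equals $-\varsigma t/q$ when $\bar x=-\varsigma z_1$. So $h$ fits the sample. Writing $\|p\|^2$ as a sum of $q-1$ squares, \eqref{eq:poly} gives $\sqrt B\le Ct$. By Theorem~\ref{thm:opt} and $\kappa\le t/\sqrt n$,
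\[
\|\Delta\|\le C_2t,
\]
where $C_2$ does not depend on $c_0$. We choose $c_0=1/(C_2+3)$.

\paragraph{A small displacement cannot fit every center.}
Let $F(x)=f_0(x)+\phi(x)^\top\Delta=\phi(x)^\top\vc W(\infty)$. Almost surely no $g_r^\top z_j$ vanishes, and then
\[
F(z_j)-F(-z_j)=\omega^\top z_j,\qquad\omega=m^{-1/2}\sum_ra_rw_r(\infty).
\]
The number $m^{-1/2}\sum_ra_rw_r(0)^\top e_0$ is zero or has law $\mathcal N(0,\kappa^2)$, according to the initialization. So $|\omega^\top e_0|\le\|\Delta\|+3\kappa\le t/c_0$ outside an event of probability $0.01$. Since $\sum_jz_j=c_0e_0$,
\[
\sum_j\big(F(z_j)-F(-z_j)\big)\le t.
\]
The corresponding sum of labels is $2t$. The absolute errors of $F$ at the $N$ centers therefore sum to at least $t$.

\paragraph{The error is on the missing cluster.}
Put $\psi(x)=|f_0(x)-f_0(\bar x)|/\kappa+\|\phi(x)-\phi(\bar x)\|$, so that $|F(x)-F(\bar x)|\le Ct\psi(x)$. The angle between $x$ and $\bar x$ is at most $2\theta$. By the last inequality of \eqref{eq:sep}, $\E\|\phi(x)-\phi(\bar x)\|^2\le4\theta$ over the initialization. Also $\E(f_0(x)-f_0(\bar x))^2\le4\kappa^2\theta^2$. Markov's inequality shows that, with probability $1-o(1)$,
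\[
\sum_i\psi(x_i)^2+\E_x\psi(x)^2\le n^{-4}.
\]
The network interpolates the sample, so \eqref{eq:remsample} gives $|F(x_i)-y_i|\le Ct\theta$. Hence $F$ has error at most $Ct/n^2$ at each observed center. For large $n$, its error at the missing center is therefore at least $t/2$. That center has probability $1/N$. By the triangle inequality in $L^2(\cD)$ and \eqref{eq:rempop},
\[
\sqrt{R(f_{W(\infty)})}\ \ge\ \frac t{2\sqrt N}-\frac{Ct}{n^2}-\frac{Ct}{\sqrt n}\ \ge\ c\,t\sqrt{\frac{\log n}n}.
\]
All the events used hold together with probability at least $1/e-0.02-o(1)$, which exceeds $1/4$ for large $n$.\qed

\end{document}
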